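# Hub-Anchored Random Walk: The Best Degree-Product Bound for Counting Motifs in Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a large network can only be crawled, its motif statistics are usually estimated by random walks. The Waddling Random Walk (WRW) of Han and Sethu comes with a sample bound proportional to the product of the $k$ largest degrees, where $k$ is the motif size. We determine how far this product can be lowered. For every fixed connected motif, we find the least monomial in the $k$ largest degrees and the $h$-index that can replace it, for crawlers that count induced copies and are given the total degree and bounds on the other parameters. A new algorithm, the *Hub-Anchored Random Walk (HARW)*, attains this monomial. The matching lower bound holds even when each query returns a full neighbor list.

It follows that the original product is attainable for counting exactly when deleting any $j$ nodes of the motif leaves at most $j+1$ components. For memoryless waddles that draw uniform neighbors, the criterion is instead a fractional Hamiltonian path. For concentrations, the stated bound fails for every motif with $k\ge4$, whatever the crawler. Finally, for 1-tough motifs in $n$-node graphs whose degrees are bounded by a power law of exponent $2<\beta\le3$, the optimal worst-case factor for counting is $\Theta(n^{(k-2)/\beta})$.

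## I. Introduction

The frequencies of small connected subgraphs, or motifs, are a standard description of the local structure of social and biological networks [2]. On an online platform they are hard to obtain for two reasons. There are too many subgraphs to list, and the graph is revealed only one neighbor list at a time. Random-walk estimators cope with both obstacles.

Their cost depends heavily on the nodes of high degree. A walk reaches such a node easily but rarely leaves it by a prescribed edge, so a subgraph containing it is seldom seen and must receive a large weight. Han and Sethu [1] measure this effect by the product of the $k$ largest degrees, and they suggest that better waddling protocols remain to be found. Their product charges each large degree once. We ask when once is enough, and how much less is possible.

### A. Problem statement

Fix a connected motif $H$ on $k\ge3$ nodes. Let $G$ be a connected, non-bipartite simple graph with total degree $D$ and largest degrees $\Delta_1\ge\dots\ge\Delta_k$. Let $N\ge1$ be the number of induced copies of $H$, and $N_k$ the number of all connected induced $k$-node subgraphs. Let $T$ be the $1/8$-mixing time of the simple random walk.

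We study guarantees of the following form: for all $\delta,\gamma\in(0,1/2]$, any number of steps

$$t\ \ge\ \xi\,\frac{TDQ}{N\delta^2}\log\frac1\gamma \tag{1}$$

gives relative error at most $\delta$ with probability greater than $1-\gamma$. Lemma 2 of [1] asserts this for the density $N/D$, with constant $\xi$ and $Q=\Delta_1\cdots\Delta_k$. Lemma 1 of [1] asserts the same, up to constants, for the concentration $N/N_k$.

We call $Q$ the *degree factor*. Our goal is to find the smallest valid degree factor for each motif.

### B. Related Work

Other random-walk analyses are also expressed through large degrees. Chen et al. [3] bound the sample size by the largest inverse sampling probability, which gives the factor $\Delta_1^{k-2}$ for their walk on $G$. They also combine the probabilities of all the ways to produce a subgraph, an idea we use in Theorem 1. The variance bound for lifting [4] applies to every motif and has a factor of order $\Delta_1^{k-2}$.

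A second line of work assumes uniform node or edge samples. With edge samples, Assadi, Kapralov and Khanna [5] obtain, up to logarithms, the factor $D^{\rho-1}$, where $\rho\ge k/2$ is the fractional edge cover number of $H$. Biswas, Eden and Rubinfeld [6] refine this using counts of stars and odd cycles, and prove lower bounds for selected motifs. For cliques, Eden, Ron and Seshadhri [7] use node samples to obtain the $(k-2)$-th power of the arboricity, which is sharper than our factor for cliques. Bera and Seshadhri [8] adapt related methods to triangle counting by crawling. From [7], [8] we borrow weighted resampling from a stored sample. Splitting nodes at the $h$-index was used for exact counting by Eppstein and Spiro [9].

Our lower bounds use three known devices: hiding a small subgraph with many copies [10], attaching it through a bottleneck to gain a mixing-time factor [11], and replicating the pieces left by a separator [12]. The conditions that emerge are classical in Hamiltonicity: toughness [13], the scattering number [14] and the Held–Karp relaxation [15]. To our knowledge, the optimal degree monomial for a general motif, and its connection with these conditions, are new.

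### C. Contributions

Let $c_j$ be the largest number of components left by deleting at most $j$ nodes of $H$. Then $c_0=1$, and $c_k$ is the independence number $\alpha$ of $H$. Our main result is that the optimal monomial is

$$Q_H=h^{\,k-1-\alpha}\prod_{j=1}^{k}\Delta_j^{\,c_j-c_{j-1}}, \tag{2}$$

where $h$ can be taken to be the smaller of $\Delta_k$ and the $h$-index of $G$. The crawler is given $D$ and bounds on the other parameters. This saves at least $(\Delta_1/h)^{k-1-\alpha}$ over $\Delta_1^{k-2}$, and the exponent is positive for every motif except the star.

Section II finds, up to logarithmic factors, the best degree factor for memoryless waddles that draw uniform neighbors. It then explains the gain from remembering high-degree nodes.

Section III presents HARW, which attains (2). For 1-tough motifs, which include all motifs with a Hamiltonian cycle, it also attains a second factor that is always $O(D^{k/2-1})$.

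Section IV proves that no crawler attains a smaller monomial, and that the second factor is optimal under a power-law bound on the degrees. It then characterizes the motifs for which the product in [1] suffices, and corrects the bound for concentrations. Section V concludes. The longer proofs are in the appendix.

## II. The Rationale

### A. Preliminaries and Notation

Let $d(v)$ be the degree of $v$. Let $\tau=1/(1-\lambda)$ be the relaxation time, where $\lambda$ is the largest absolute value of a nontrivial eigenvalue of the walk. Copies and embeddings are always induced. Implicit constants may depend on $k$ and on other parameters declared constant.

A *profile* is a tuple of integers $\Delta_1\ge\dots\ge\Delta_k\ge h\ge1$. A graph *fits* the profile if its $j$-th largest degree is at most $\Delta_j$ for every $j\le k$, and at most $kh$ nodes have degree above $h$. Nodes of degree above $h$ are *hubs*.

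The $h$-index is the largest $j$ such that $j$ nodes have degree at least $j$. Every graph fits the profile formed by its $k$ largest degrees, with $h$ the smaller of $\Delta_k$ and its $h$-index.

A *crawler* starts from a seed node. Each query returns the neighbor list of a node already seen, and computation is free. The crawler is given $D$, a profile that $G$ fits, upper bounds on $T$ and $\tau$, and a lower bound on $N$. Query bounds are evaluated at these supplied values. Our algorithms need only degrees, random neighbors and adjacency tests.

A function $Q$ of the profile is *attainable* if some crawler estimates $N$ within relative error $1/4$, with probability at least $2/3$, using $D^{o(1)}\,TDQ/N$ queries.

### B. Motif counts without anchors

We first ask what can be gained by changing only the waddle. A *local waddle* is run afresh at every step of a stationary walk. It holds the last $B$ nodes of the walk, for a constant $B$, and makes at most $B$ *moves*. A move adds a uniformly random neighbor of a held node, which may be selected adaptively.

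The waddle then gives nonnegative credits to copies among the held nodes. Every copy in $G$ must receive expected credit $1/D$. The estimate of $N/D$ is the average total credit per step.

Growing a spanning tree $F$ of $H$ from the current node, with one move per edge, produces a given embedding $\phi$ with probability

$$\frac1D\prod_{x\in V(H)}d(\phi(x))^{\,1-\deg_F(x)}. \tag{3}$$

A node at which the tree branches is therefore charged more than once. This is the gap in the proof in [1]. That proof needs every weight to be at most $\Delta_1\cdots\Delta_k$, but the weight of a 4-node star is proportional to the square of a single degree.

For numbers $y_x\ge1$ assigned to the nodes of $H$, put

$$w(y)=\min_F\prod_x y_x^{\,\deg_F(x)-1}.$$

Let $W_H$ be the maximum of $w(y)$ over all ways to assign $\Delta_1,\dots,\Delta_k$ bijectively to the nodes.

**Theorem 1.**

*(a) Some local waddle satisfies (1) on every graph, with $Q=W_H$ and constant $\xi$.*

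*(b) Fix any local waddle. For all integers $\Delta_1\ge\dots\ge\Delta_k>k$, there is a graph with these largest degrees and $D=\Theta(\Delta_1^k)$ on which (1), with $\xi Q\ge1$, can hold only if $\xi Q=\Omega(W_H/\log^2\Delta_1)$.*

### C. Why anchor?

A local waddle crosses an edge between two hubs only by a lucky draw. A crawler that remembers hubs can fix them in advance as *anchors*, test the edges between them directly, and draw only the rest of the copy.

Order the nodes of $G$ by decreasing degree, breaking ties by identifier. The *type* of an embedding is the sequence $(x_1,\dots,x_p)$ of motif nodes mapped to hubs, listed in the order of their images. Suppose that $p\ge1$. A *tuple* $\mathbf u=(u_1,\dots,u_p)$ always consists of distinct hubs in this order. Let $f(\mathbf u)$ count the embeddings of the given type that send each $x_j$ to $u_j$.

For a component $C$ of $H-\{x_1,\dots,x_p\}$, let $j(C)$ be the largest $j$ such that $x_j$ has a neighbor in $C$. One node of $C$ must map to a neighbor of $u_{j(C)}$. Following a spanning tree of $C$, each further node has at most $h$ possible images. Hence

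$$f(\mathbf u)\le m(\mathbf u):=\prod_C d(u_{j(C)})\,h^{|C|-1}.$$

**Lemma 1.** *If $G$ fits the profile, then $m(\mathbf u)\le Q_H\,d(u_p)/h^{p-1}$. Moreover, each node $v$ lies in $O(\max\{d(v),h\}\,Q_H)$ copies of $H$.*

*Proof.* Put $y_j=d(u_j)\le\Delta_j$ and $y_{p+1}=h$. Let $e_j$ count the components with $j(C)\le j$. Then

$$m(\mathbf u)=h^{k-p}\prod_{j=1}^p(y_j/y_{j+1})^{e_j}. \tag{4}$$

The components counted by $e_j$ are also components of $H-\{x_1,\dots,x_j\}$. When $j<p$, that graph has a further component containing $x_p$. Thus $e_j\le c_j-1$ for $j<p$, and $e_p\le c_p$. All ratios in (4) are at least one, so

$$h^{p-1}m(\mathbf u)\le y_p\,h^{k-2}\prod_{j=1}^p(y_j/y_{j+1})^{c_j-1}=y_p\,h^{k-2}\prod_{j=1}^p(y_j/h)^{c_j-c_{j-1}}\le y_pQ_H .$$

If $v$ is a hub, the other anchors can be chosen in at most $(kh)^{p-1}$ ways, and $y_p\le d(v)$. If $v$ is not a hub, append it as a last anchor and repeat the calculation with $y_p=h$. There are $O(1)$ choices of type and of position for $v$. ∎

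## III. Hub-Anchored Random Walk

The basic operation is a *trial* on a tuple $\mathbf u$. For each component $C$, fix a spanning tree rooted at a neighbor of $x_{j(C)}$, and map its root to a uniform neighbor of $u_{j(C)}$. To map a child whose parent has image $v$, continue with probability $d(v)/h$ and draw a uniform neighbor of $v$. The trial fails if it does not continue or if it draws a hub. Otherwise it succeeds when the resulting map is an embedding of $H$.

Each embedding counted by $f(\mathbf u)$ appears with probability exactly $1/m(\mathbf u)$. A trial therefore succeeds with probability $f(\mathbf u)/m(\mathbf u)$, and it costs $O(1)$ queries.

Algorithm 1 uses a positive weight $\nu(u)$ on hubs, computed from $d(u)$ and specified in Theorem 2.

**Algorithm 1: Hub-Anchored Random Walk**

*Input:* $D$, $T$, $\tau$, threshold $h$, weight $\nu$, length $t$.

1. Run $k$ independent walks, each with $O(T)$ burn-in steps and $t$ recorded steps.
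2. Set $\eta=2\tau D/t$ and $Z_i(v)=\frac{D}{t\,d(v)}\times(\text{recorded visits of walk } i \text{ to } v)$.
3. For each type, perform lines 4–7.
4. Let $U$ be the set of tuples with $d(u_i)\ge\eta\,\nu(u_i)$ for all $i$.
5. Set $Z(\mathbf u)=\prod_{i\le p}Z_i(u_i)$ and $\hat m=\sum_{\mathbf u\in U}m(\mathbf u)Z(\mathbf u)$.
6. If $\hat m>0$, run $t$ independent trials, each on a tuple of $U$ drawn with probability $m(\mathbf u)Z(\mathbf u)/\hat m$.
7. Add $\hat m$ times the fraction of successful trials to a running total, or nothing if $\hat m=0$.
8. Return the total divided by the number of automorphisms of $H$.

Lines 1–2 collect the anchors and correct for the bias of the walk. Line 4 discards hubs that are visited too rarely to be useful. Line 5 needs no queries, since $Z(\mathbf u)$ vanishes unless every $u_i$ was visited.

Embeddings without hubs are handled as one more type with $p=1$. Any fixed motif node serves as $x_1$, the set $U$ consists of all non-hubs, and $m(u)=d(u)h^{k-2}$. The trial grows a spanning tree of $H$ from $u$. Its first draw is unconditional, and the other $k-2$ draws use the continuation rule above.

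### A. Example: 4 and 5-node motifs

Table I compares the two factors. Note that the largest degree does not appear in the factor for the 4-cycle, because deleting one node cannot disconnect a cycle.

**Table I. Degree factors for selected motifs.**

| Motif | Best local waddle, $W_H$ | HARW, $Q_H$ |
|---|---|---|
| 4-node star | $\Delta_1^2$ | $\Delta_1^2$ |
| 4-node path | $\Delta_1\Delta_2$ | $\Delta_1h$ |
| 4-cycle | $\Delta_2\Delta_4$ | $\Delta_2h$ |
| 4-clique | $\Delta_4^2$ | $h^2$ |
| 5-node path | $\Delta_1\Delta_2\Delta_3$ | $\Delta_1\Delta_2h$ |
| Tree with degrees 3, 2, 1, 1, 1 | $\Delta_1^2\Delta_2$ | $\Delta_1^2h$ |
| 5-clique | $\Delta_5^3$ | $h^3$ |

### B. Theoretical bound

A motif is *1-tough* if $c_j\le j$ for every $j\ge1$.

**Theorem 2.** *Consider either of two settings.*

*(a) $G$ fits the profile, $Q=Q_H$, and $\nu(u)=1/h$.*

*(b) $H$ is 1-tough, and we are given an integer $g\ge1$ such that the nodes of degree above $g$ have total degree at most $g^2$. Here $Q=g^{k-2}$, the threshold is $h=g$, and $\nu(u)=d(u)/g^2$.*

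*The median of $O(\log(1/\gamma))$ runs of HARW estimates $N$ within relative error $\delta$, with probability greater than $1-\gamma$, using*

$$O\!\left(\Big(T+\frac{\tau DQ}{N\delta^2}\Big)\log\frac1\gamma\right)$$

*queries. This is within the bound (1) with constant $\xi$. In setting (a) with $h=\Delta_k$, a variant that is given the length $t$ in place of $D$ estimates $N/D$ at the same cost.*

The choice $g=\lceil\sqrt D\,\rceil$ is always allowed in (b). For 1-tough motifs the factor is therefore never worse, up to a constant, than $D^{\rho-1}$.

## IV. Performance Analysis

We now compare HARW with every possible crawler.

### A. Optimality of the degree factor

**Theorem 3.** *Let $1\le s\le\Delta$ be integers, and consider either of two cases.*

*(a) $s=1$ and $1\le j\le k$. The profile has $\Delta_1=\dots=\Delta_j=\Theta(\Delta)$ and all other entries $\Theta(1)$. Put $N_0=\Delta^{c_j}$.*

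*(b) The profile has $\Delta_1=\dots=\Delta_k=\Theta(\Delta)$ and $h=\Theta(s)$. Put $N_0=s^{k-\alpha}\Delta^\alpha$.*

*For suitable implicit constants, and all integers $1\le\tau_0\le\Delta$ and $s\Delta\le n\le N_0$, there is a family of graphs that fit the profile, share one value $D=\Theta(n)$, and have $N=\Theta(N_0)$ and $\tau=O(\tau_0)$. On this family, estimating $N$ within relative error $1/4$ with probability $2/3$ requires $\Omega(\tau_0DQ_H/N_0)$ queries.*

At constant accuracy, this matches Theorem 2 up to a constant factor and the additive burn-in. The two cases also determine all attainable monomials.

**Corollary 1.** *A monomial $Q=h^b\prod_j\Delta_j^{a_j}$ with nonnegative real exponents is attainable if and only if $Q\ge Q_H$ on every profile. Equivalently, with $\bar a_j=a_1+\dots+a_j$,*

$$\bar a_j\ge c_j-1\quad(1\le j\le k),\qquad \bar a_k+b\ge k-2. \tag{5}$$

*Proof.* With $\Delta_{k+1}=h$, we have

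$$Q/Q_H=h^{\bar a_k+b-(k-2)}\prod_{j\le k}(\Delta_j/\Delta_{j+1})^{\bar a_j-(c_j-1)},$$

so the two conditions are equivalent. Theorem 2 gives sufficiency.

For necessity, take $\tau_0=1$, so that $T=O(\log D)$, and let $\Delta\to\infty$. When $c_j\ge2$, case (a) with $n=\Delta^2$ forces $\bar a_j\ge c_j-1$. When $c_j=1$, this inequality is automatic. Case (b) with $s=\Delta$ and $n=\Delta^3$ forces the last inequality. ∎

**Corollary 2.** *Let $H$ be 1-tough and fix $2<\beta\le3$. On $n$-node graphs whose $j$-th largest degree is $O((n/j)^{1/(\beta-1)})$ for all $j$, HARW, given this degree bound, achieves $Q=O(n^{(k-2)/\beta})$. On some family of such graphs, with $\tau=O(1)$, every crawler needs $\Omega(Dn^{(k-2)/\beta}/N)$ queries.*

*Proof.* Let $g$ be a large constant multiple of $n^{1/\beta}$. At most $n^{1/\beta}$ nodes have degree above $g$. Summing the degree bound shows that their total degree is $O(n^{2/\beta})$, which is at most $g^2$. So Theorem 2(b) applies.

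For the lower bound, use Theorem 3(b) with $s=\Delta=\lceil n^{1/\beta}\rceil$ and $\tau_0=1$. The graphs built in its proof have $\Theta(n)$ nodes. Of these, $O(s)$ have degree $O(s)$ and the rest have degree at most four, so the degree bound holds. ∎

On this class, the factors $\Delta_1^{k-2}$ and $D^{k/2-1}$ give the larger exponents $(k-2)/(\beta-1)$ and $(k-2)/2$.

### B. When is the product of the top $k$ degrees enough?

By WRW we mean Algorithm 1 of [1], with any protocol that makes a bounded number of moves and can complete every longest path of a copy in at least one direction. The 4 and 5-node protocols of [1] are of this kind. Its credit is $\Theta(1/(DP))$, where $P$ is the probability of the observed path together with the set of added nodes.

A *fractional Hamiltonian path* of $H$ is a distribution on spanning trees under which every node has expected degree at most two.

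**Theorem 4.** *Let $Q=\Delta_1\cdots\Delta_k$, and allow $\xi=D^{o(1)}$ in (1).*

*(i) WRW satisfies (1) for $N/D$ if and only if $H$ has a Hamiltonian path.*

*(ii) Some local waddle satisfies (1) for $N/D$ if and only if $H$ has a fractional Hamiltonian path.*

*(iii) $Q$ is attainable by some crawler if and only if $c_j\le j+1$ for all $j$.*

*These three classes of motifs are strictly increasing.*

The explicit protocols of [1] waddle for four motifs, named there $M(4,1)$, $M(5,2)$, $M(5,3)$ and $M(5,6)$. Each has a node whose deletion leaves at least three components. For all four, therefore, no crawler can meet the stated bound.

The gap between (ii) and (iii) persists at constant confidence. The *net* is a triangle with one leaf at each corner. The appendix gives graphs on which a local waddle needs $\Omega(D\Delta_1)$ steps to see even one net, while HARW estimates their number with $O(D/\Delta_1)$ queries.

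### C. Application to motif concentrations

The denominator of a concentration includes the stars, so their cost affects every motif.

**Theorem 5.** *For every motif with $k\ge4$ there is a constant $\delta>0$ with the following property. For each large even $n$, there is a family of graphs with a common $D=\Theta(n)$, with $N=\Theta(n)$ and $T=O(\log n)$, and with $\Delta_1\cdots\Delta_k=O(n^{1/(k-1)})$. On this family, estimating $N/N_k$ within relative error $\delta$ with probability $2/3$ requires $\Omega(n^{1-1/(k-1)})$ queries.*

Lemma 1 of [1] would promise $O(n^{1/(k-1)}\log n)$ steps on these graphs, which is impossible. A valid replacement is

$$O\!\left(\frac{TD}{\delta^2}\Big(\frac{Q_H}{N}+\frac{\Delta_1^{k-2}}{N_k}\Big)\log\frac1\gamma\right).$$

To obtain it, estimate $N$ by HARW. Estimate $N_k/D$ by adding the credits of the waddles of Theorem 1(a) over all $k$-node motifs. Their sum is $O(\Delta_1^{k-2})$ per step, so Fact 2 of the appendix applies after a burn-in of $O(T)$ steps. Taking the median of independent runs gives the stated confidence.

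## V. Conclusions

The cost of high-degree nodes in motif counting is governed by how the motif falls apart when nodes are deleted. This gives a unique least degree monomial for every motif, and a crawler attains it by remembering hubs. It also separates the motifs for which the product of the top $k$ degrees is valid for WRW, those for which a better local waddle is needed, and those for which only a more general crawler will do.

The lower bounds for general crawlers are worst-case statements at constant accuracy. Corollary 1 concerns monomials, and other functions of the degrees can be smaller on particular graphs, as Theorem 2(b) shows. Finding the optimal factor for every individual degree sequence remains open.

## Appendix

We use three published results.

**Fact 1** [16, Ch. 12]. We have $\tau\le T+1$ and $T=O(\tau\log D)$. Along a stationary walk, the average of a function $\psi$ over $t$ steps has variance at most $(2\tau/t)\sum_v\psi(v)^2d(v)/D$.

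**Fact 2** [17, Theorem 3]. Consider a stationary, finite, ergodic Markov chain with $1/8$-mixing time $T$, and a function with values in $[0,1]$ and mean $\mu$. For $0<\delta<1$, its average over $t$ steps differs from $\mu$ by more than $\delta\mu$ with probability $O(e^{-\delta^2\mu t/(72T)})$.

**Fact 3** [18], [19]. For every large even order, there is a triangle-free cubic graph whose nontrivial adjacency eigenvalues have absolute value at most $2.9$. Indeed, a random cubic graph has the eigenvalue property with probability tending to one, and is triangle-free with probability bounded away from zero.

We call such a graph a *sea*.

### A. Mixing and hiding

**Lemma 2.** *Let $G$ contain a sea. Suppose that every node $v$ can send $d(v)$ units of flow to the sea along paths of length $O(1)$, so that each edge carries, and each sea node receives, $O(\tau_0)$ units in total. Then $\tau=O(\tau_0)$.*

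*Proof.* Put $\mathcal E_\pm(\psi)=\sum_{uv\in E(G)}(\psi(u)\pm\psi(v))^2$. Along a path from $v$ to a sea node $v'$, the value $\psi(v)$ is a signed sum of $\psi(v')$ and the edge terms, for either choice of sign. Applying Cauchy–Schwarz and summing over the flow gives

$$\sum_v d(v)\psi(v)^2\le O(\tau_0)\Big(\mathcal E_\pm(\psi)+\sum_{v\in\text{sea}}\psi(v)^2\Big).$$

By Fact 3, the last sum is at most $10\,\mathcal E_+(\psi)$. It is also at most $10\,\mathcal E_-(\psi)$ once $\psi$ is shifted to have mean zero on the sea, a shift that leaves $\mathcal E_-$ unchanged. The variational formulas for the smallest and the second largest eigenvalues of the walk now give $1-\lambda=\Omega(1/\tau_0)$. ∎

**Lemma 3.** *Fix a base graph containing the seed and a sea of order $n'$. Form two random graphs by attaching new nodes to the base only at a uniformly random set of $\ell$ sea nodes, called ports. A crawler that identifies each of the two with probability at least $2/3$, given the same inputs, needs at least $n'/(3\ell)$ queries.*

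*Proof.* Fix the crawler's coins and run it on the base for its $q$ queries. It queries a port with probability at most $q\ell/n'$. If it does not, both graphs give this same run. The two success probabilities therefore sum to at most $1+q\ell/n'$. ∎

### B. Proof of Theorem 1

*Part (a).* Grow a uniformly chosen spanning tree of $H$ from the current node. If the result is an embedding with image $S$, give $S$ the credit $1/(DP(S))$, where $P(S)$ is the total probability of producing an embedding onto $S$.

By (3), this credit can be computed from the degrees in $S$ without knowing $D$. It is at most the number of spanning trees times $w(y)$, where $y$ lists those degrees. Since $w$ is monotone, the credit is $O(W_H)$. Now apply Fact 2 to the chain of pairs (current node, waddle outcome), whose mixing time is at most $T+1$.

*Part (b).* Given integers $y_x>k$ with maximum $\Delta_1$, build a graph $G(y)$ from one copy $S$ of $H$ and a sea of order $\Theta(\Delta_1^k)$. Join each $x\in S$ to the sea by $y_x-\deg_H(x)$ paths of $2B+1$ edges, called *spokes*. The spokes are internally disjoint and end at distinct sea nodes.

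The $k$ largest degrees are the $y_x$, and all others are at most four. Routing evenly along the spokes gives $\tau=O(1)$ by Lemma 2, so $T=O(\log\Delta_1)$. Charging each copy to its node of largest degree gives $N=O(\sum_vd(v)^{k-1})=O(D)$.

We first record the effect of one large credit. Let $1\le z_0=O(\Delta_1^k)$. Suppose that, for some $z\ge z_0$, a step gives credit at least $z$ with probability at least $\gamma=\Omega(1/(Dz^2))$, where $\gamma\le1/2$. Take $\delta=1/2$ and the least integer $t$ allowed by (1). If $z/t>3N/(2D)$, this event at the first step alone makes the estimate fail, contradicting (1). Hence

$$z\le\frac{3tN}{2D}=O\big(\xi Q\,\log\Delta_1\,\log(\Delta_1z)\big).$$

Since $z/\log(\Delta_1z)$ increases with $z$, we obtain

$$\xi Q=\Omega(z_0/\log^2\Delta_1). \tag{6}$$

Next we bound the probability that a step holds all of $S$. The held nodes arise from one stationary start by fewer than $2B$ moves, which cannot cross a whole spoke. So at most one node $x_0\in S$ is first reached other than from a neighbor in $S$. The start must then be $x_0$ or lie on one of its spokes, which has probability $O(y_{x_0}/D)$.

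The first arrivals at the other nodes of $S$ form a spanning tree $F$ rooted at $x_0$. A specified move from $x$ to a specified neighbor has conditional probability at most $1/y_x$. A union bound over $F$, $x_0$ and the positions of these moves gives

$$\Pr[S\text{ is held}]\le O(1)\sum_F\frac1D\prod_xy_x^{1-\deg_F(x)}\le\frac{\kappa}{D\,w(y)}$$

for a constant $\kappa\ge1$.

Choose $y$ with $w(y)=W_H$, and put $z_0=W_H/(2\kappa)$. We may assume $z_0\ge1$, since otherwise there is nothing to prove. The credit $Y$ of $S$ has mean $1/D$, and $\int_0^{z_0}\Pr[Y\ge z]\,dz\le1/(2D)$. Thus

$$\int_{z_0}^\infty\Pr[Y\ge z]\,dz\ge\frac1{2D}=\int_{z_0}^\infty\frac{z_0}{2Dz^2}\,dz.$$

Some $z\ge z_0$ therefore has $\Pr[Y\ge z]\ge1/(2Dz^2)$, and (6) finishes the proof. ∎

### C. Proof of Theorem 2

In both settings we have $Q\ge h^{k-2}$, $\sum_{\text{hubs}}\nu(u)\le k$, and

$$m(\mathbf u)\le Q\,d(u_j)\prod_{i\ne j}\nu(u_i)\qquad\text{for every }j\le p. \tag{7}$$

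In setting (a), this is Lemma 1. In setting (b), we have $e_j\le c_j\le j$, so (4) gives $m(\mathbf u)\le h^{k-2p}\prod_id(u_i)$, which is (7). The type without hubs satisfies (7) with $p=1$.

Summing (7) gives $\sum_{\mathbf u}m(\mathbf u)=O(DQ)$, and hence $N=O(DQ)$. Together with Fact 1, this shows that the claimed cost is within (1).

Take $t=\lceil\xi\tau DQ/(N\delta^2)\rceil$, so that $\eta Q\le2\delta^2N/\xi$. One run costs $O(T+t)$ queries. After the burn-in, the walks can be coupled to independent stationary walks except with probability $1/20$, so we analyze stationary walks. Fix a type. There are three sources of error.

*Discarded tuples.* If $d(u_j)<\eta\nu(u_j)$ for some $j$, then (7) gives $m(\mathbf u)\le\eta Q\prod_i\nu(u_i)$. So line 4 loses at most $k^p\eta Q$ embeddings. From now on, set $f=0$ outside $U$.

*The walks.* Put $\hat f=\sum_{\mathbf u}f(\mathbf u)Z(\mathbf u)$. Since $\mathbb E Z_i(v)=1$ and the walks are independent, $\mathbb E\hat f=\sum_{\mathbf u}f(\mathbf u)$.

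Let $J$ be the all-ones matrix. Fact 1, applied to linear combinations of the $Z_i(v)$, gives

$$\mathbb E[Z_iZ_i^{\mathsf T}]\preceq J+\eta\,\mathrm{diag}(1/d(v)).$$

Tensor products preserve this order on positive semidefinite matrices. For $I\subseteq\{1,\dots,p\}$, let $f(\mathbf u_I)$ be the sum of $f$ over the coordinates outside $I$. Expanding the $p$-fold product, and noting that $I=\emptyset$ contributes $(\mathbb E\hat f)^2$, we get

$$\operatorname{Var}\hat f\le\sum_{I\ne\emptyset}\ \sum_{\mathbf u_I}f(\mathbf u_I)^2\prod_{i\in I}\frac{\eta}{d(u_i)}.$$

For a nonzero term, choose $j\in I$. By (7) and line 4,

$$f(\mathbf u_I)\prod_{i\in I}\frac\eta{d(u_i)}\le k^p\eta Q\prod_{i\in I\setminus\{j\}}\frac{\eta\,\nu(u_i)}{d(u_i)}\le k^p\eta Q.$$

Since $\sum_{\mathbf u_I}f(\mathbf u_I)=O(N)$, it follows that $\operatorname{Var}\hat f=O(\eta QN)$.

*The trials.* Given the walks, line 7 adds a quantity with mean $\hat f$ and variance at most $\hat m\hat f/t$. We have $\mathbb E\hat m=O(DQ)$ and $\mathbb E\hat f=O(N)$. By Markov's inequality, this variance is $O(DQN/t)=O(\eta QN)$ except with any prescribed constant probability.

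There are $O(1)$ types. By Chebyshev's inequality and a union bound, the total error is $O(\eta Q+\sqrt{\eta QN})$ with probability at least $4/5$. This is at most $\delta N$ when $\xi$ is a large constant. One run thus succeeds with probability at least $3/4$, and the median gives the stated confidence.

*The variant.* If $h=\Delta_k$, there are fewer than $k$ hubs. In line 4, keep the tuples whose hubs were all visited by an additional independent walk of $t$ steps. By Chebyshev's inequality, a hub $u$ is missed with probability at most $\eta/d(u)$. By Lemma 1, the expected number of lost embeddings is then $O(\eta Q)$.

In line 5, use $Z(\mathbf u)=Z_p(u_p)$. The variance bound for $\hat f$ now has only the term $I=\{p\}$, and the rest of the analysis is unchanged. The output divided by $D$ can be computed without knowing $D$. ∎

### D. Proof of Theorem 3

In case (a), choose a nonempty set $X$ of at most $j$ nodes such that $H-X$ has $c=c_j$ components. In case (b), let $X$ be the complement of a maximum independent set, so that $c=\alpha$. In both cases,

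$$N_0=s^{|X|}\Delta^c\qquad\text{and}\qquad Q_H=\Theta\big(N_0/(s\Delta)\big).$$

*Construction.* Form $\Gamma(r)$ by replacing each node of $X$ with $s$ nonadjacent *twins*, and each component of $H-X$ with $r$ disjoint *replicas*. Two nodes are adjacent when their originals are adjacent, unless they lie in different replicas. Choosing one twin of each node and one replica of each component gives an induced copy of $H$. So $\Gamma(r)$ has at least $s^{|X|}r^c$ copies.

The number of edges of $\Gamma(r)$ is $E_0+E_1r$, where $E_0$ and $E_1$ do not depend on $r$, and $E_1\le k^2s$. Let $K\ge2$ be an integer constant to be chosen.

The *rich* gadget is $\Gamma(K\Delta)$. The *poor* gadget is $\Gamma(\Delta)$ with tails added: fix one component, and at one node of each of its $\Delta$ replicas attach $E_1$ pendant paths of $K-1$ edges. The two gadgets have the same number of edges.

Take a sea of order $An$, for a large even constant $A\ge k$. Join every twin to $\lceil\Delta/\tau_0\rceil$ ports of its own, assigned by a uniformly random injection into the sea. There are $O(s\Delta/\tau_0)$ ports, and at most $ks\Delta\le An$. All resulting graphs have the same $D=\Theta(n)$.

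*Degrees and counts.* In this step the implicit constants do not depend on $K$. The at most $ks$ twins have degree $O(\Delta)$ in a poor graph and $O(K\Delta)$ in a rich graph. Replica nodes have degree $O(s)$, and all other nodes have degree at most four. So the graphs fit a profile of the stated form, and their $h$-index is $O(s)$.

Apply Lemma 1 to a poor graph, using its own profile, which does not involve $K$. The sum of $\max\{d(v),h\}$ over $\Gamma(\Delta)$ is $O(s\Delta)$, so $O(N_0)$ copies meet $\Gamma(\Delta)$. The sea contains $O(n)=O(N_0)$ copies. The tails contain $O(Ks\Delta)=O(KN_0)$ copies, and contain none unless $H$ is a path, in which case $c\ge2$. Hence, for a constant $\kappa$ independent of $K$,

$$N_0\le N_{\rm poor}\le\kappa K^{c-1}N_0,\qquad N_{\rm rich}\ge K^cN_0.$$

Fix $K\ge2\kappa$. An estimate with relative error $1/4$ then tells the two kinds of graph apart. Lemma 1 also gives $N_{\rm rich}=O(N_0)$, now with a constant that depends on $K$.

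*Mixing.* Each replica, together with its tails, has total degree $O(s)$. Route this flow to a node of the replica that is adjacent to all $s$ twins of some node of $X$, and split it equally among those twins. Every edge used so far carries $O(1)$ units, because replicas have internal edges only when $s=1$.

Each twin now holds $O(\Delta)$ units, including its own, and spreads them equally over its ports. Each port receives $O(\tau_0)$ units, so Lemma 2 gives $\tau=O(\tau_0)$.

*Queries.* The same supplied parameters are valid for all these graphs. By Lemma 3, a crawler needs $\Omega(\tau_0n/(s\Delta))=\Omega(\tau_0DQ_H/N_0)$ queries. ∎

### E. Proof of Theorem 4

*Part (i).* If $H$ has a Hamiltonian path, WRW does not waddle. Its credit is at most a product of the degrees of $k-2$ distinct nodes. Fact 2, applied to the chain of $k$-node windows of the walk, gives (1), as argued in [1].

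Otherwise, fix a longest path of $H$, with $L<k$ nodes. In $G(y)$, give its $L-2$ interior nodes degree $\Delta$, and give the other nodes of $S$ degree $k+1$. Then $Q=O(\Delta^{L-2})$.

By maximality, the ends of the path have no neighbors in $S$ off the path. Completing $S$ thus requires a move from a node of degree $\Delta$ to one of $O(1)$ specified nodes. In a direction that the protocol can complete, this outcome has probability $P$ with $0<P=O(1/(D\Delta^{L-1}))$. Its credit is $z=\Theta(1/(DP))=\Omega(\Delta^{L-1})$. The derivation of (6) applies and gives $\xi=\Omega(\Delta/\log^2\Delta)$, which is not $D^{o(1)}$.

*Part (ii).* Suppose that a fractional Hamiltonian path exists. A minimum is at most a weighted geometric mean, so

$$w(y)\le\prod_xy_x^{\,\mathbb E\deg_F(x)-1}\le\prod_xy_x,$$

and Theorem 1(a) applies.

Otherwise, the minimax theorem gives a probability vector $\sigma$ on $V(H)$ and an $\varepsilon>0$ with $\sum_x\sigma_x\deg_F(x)\ge2+\varepsilon$ for every spanning tree $F$. Put $y_x=(k+1)\lceil\Lambda^{\sigma_x}\rceil$. Then $Q=O(\Lambda)$, while $W_H\ge w(y)\ge\Lambda^{1+\varepsilon}$. As $\Lambda\to\infty$, Theorem 1(b) rules out $\xi=D^{o(1)}$.

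*Part (iii).* This is (5) with every $a_j=1$ and $b=0$.

*Strictness.* The inclusions hold because a Hamiltonian path is a fractional one, and a crawler can run a local waddle after a burn-in.

To separate (i) from (ii), we adapt the standard half-integral example for the Held–Karp relaxation. Take triangles $a_1a_2a_3$ and $b_1b_2b_3$. Attach a leaf to each of $a_1$ and $b_1$, and join $a_i$ to $b_i$ by a two-edge path for $i=2,3$.

A Hamiltonian path would run from leaf to leaf and use both connecting paths. It would then cross between the two sides exactly twice yet end on the opposite side, which is impossible. On the other hand, the six edges outside the triangles form a spanning tree with $\{a_1a_2,a_2a_3,b_1b_2\}$, and also with $\{a_1a_3,b_1b_3,b_2b_3\}$. The equal mixture of these two trees has all expected degrees at most two.

The net separates (ii) from (iii). It has $c_1=2$ and $\alpha=3$, so it satisfies (iii). In every spanning tree, however, the three triangle nodes have total degree seven.

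Finally, build $G(y)$ for the net, with degree $\Delta$ at the triangle nodes and degree seven at the other three. The sea is triangle-free, so every net contains the planted triangle, and $N=\Theta(\Delta^3)$. To hold that triangle, a step must start in $S$ or on a spoke, and must twice move from one triangle node to another. This has probability $O((\Delta/D)\Delta^{-2})$, so seeing a net with constant probability takes $\Omega(D\Delta)$ steps. Since $Q_H=O(\Delta^2)$ and $\tau=O(1)$, HARW uses $O(D/\Delta)$ queries at constant accuracy. ∎

### F. Proof of Theorem 5

Take a sea of order $n$. At each of its nodes, glue on a fresh copy of $H$ and a fresh $k$-node path, each by a single node. This base graph has bounded degree.

Choose $\ell=\lceil(Kn)^{1/(k-1)}\rceil$ random ports, where $K$ is a large constant. In $G_0$, give each port its own new leaf. In $G_1$, join all the ports to one new node $v$. The two graphs have the same $D=\Theta(n)$. Both have $N=\Theta(n)$ and $\Delta_1\cdots\Delta_k=O(\ell)$, and Lemma 2 gives $T=O(\log n)$.

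In $G_0$, the motif $H$ and the $k$-node path each have concentration at least some $\varepsilon>0$ that depends only on $k$.

In $G_1$, we have $N_k\ge\binom{\ell}{k-1}=\Omega(Kn)$. Consider a connected $k$-set that contains $v$ and is not a star centered at $v$. Deleting $v$ leaves at most $k-2$ components, so there are $O(\ell^{k-2})=o(n)$ such sets. Only $O(n)$ connected $k$-sets avoid $v$. For large $K$, the star therefore has concentration at least $1-\varepsilon/2$ in $G_1$.

Since $k\ge4$, the path is not a star. If $H$ is the star, its concentration is at most $1-\varepsilon$ in $G_0$ and at least $1-\varepsilon/2$ in $G_1$. Otherwise, its concentration is at least $\varepsilon$ in $G_0$ and at most $\varepsilon/2$ in $G_1$. An estimate with relative error $\delta=\varepsilon/5$ thus distinguishes the graphs. By Lemma 3, this requires $\Omega(n/\ell)=\Omega(n^{1-1/(k-1)})$ queries. ∎
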